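# Dictionary learning beyond sparsity $\sqrt d$: Five-wise Independence Is Necessary and Sufficient for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local guarantees for alternating minimization that constrain only the pairwise statistics of the supports stop at sparsity about $\sqrt d$. We show that this limit is real for exact recovery, and we determine how much independence removes it. We construct incoherent dictionaries and four-wise uniform supports of size $O(\sqrt d)$ for which every estimator has error $\Omega(1/\sqrt{dn})$ from $n$ noiseless samples. This holds for large $n$ from any initial radius, with independent coefficients, and with every support and sign revealed. With five-wise uniform supports, alternating minimization from a warm start recovers every incoherent dictionary exactly up to sparsity of order $d^{2/3}$, whatever its operator norm. For pairwise uniform supports and $r$ columns, we find the minimax entrywise error between sparsity $\sqrt d$ and nearly $d$. It is of order $\|A^*\|_\infty\sqrt{r\log r/n}$.

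## 1 Introduction

Dictionary learning asks for a matrix $A^*\in\mathbb R^{d\times r}$, with $r\ge d$, given independent samples
$$y^i=A^*x^{i*},\qquad i=1,\dots,n, \tag{1}$$
whose codes $x^{i*}$ are unknown and $s$-sparse. The standard method alternates between estimating the codes and updating the dictionary.

For dictionaries of coherence $\mu/\sqrt d$, several analyses of this method stop near $s=\sqrt d/\mu$. This level is often called optimal, because beyond it two sparse vectors can have the same image (Donoho and Huo, 2001). That fact gives no lower bound for learning. When the coefficients are random, thresholding finds the signs of the codes up to sparsity nearly $d/\mu^2$. We study the range between these two levels. What can be learned there depends on how independent the supports are.

### 1.1 Related Work

Agarwal et al. (2013) prove local linear convergence for $s=O(d^{1/6})$. Arora et al. (2015) reach $\sqrt d/(\mu\log d)$, constraining only the probabilities that one or two indices lie in the support. Chatterji and Bartlett (2017) state an entrywise guarantee for pairwise uniform supports and $s=O(\sqrt d/\mu)$, with a bound on the entries of $A^*$ in place of an operator norm bound. They ask about larger sparsity and about lower bounds on the sample complexity. We address both questions in their model.

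We do not use their theorem. Its proof requires an $\ell_\infty$-sensitivity of at least $1/4$, whereas under their normalization this quantity is at most $1/d$.

Schnass (2015) and Ruetz and Schnass (2023) obtain local guarantees beyond $\sqrt d$, down to a small error floor. Their supports are essentially fully independent and their bounds involve the operator norm, as in the conditioning results of Tropp (2008). Awasthi and Vijayaraghavan (2018) treat dependent supports under restricted isometry, which coherence does not guarantee beyond $\sqrt d/\mu$. The minimax lower bounds of Jung et al. (2015) concern samples with additive noise, whereas ours are noiseless.

Our constructions use several known ingredients:

- the polynomial matrices of DeVore (2007);
- the sparse Walsh relations given by subspaces, used for lower bounds by Błasiok et al. (2019);
- the cube map and Maiorana–McFarland bent functions (see Carlet, 2021).

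Frames whose dependent sets form a block design appear in Fickus et al. (2018). A threshold between four-wise and five-wise independence is known for linear probing (Pagh et al., 2007; Pătraşcu and Thorup, 2010). From the latter paper we take the idea of mixing distributions so that their errors cancel.

### 1.2 Contributions

Our main result is that five is the least order of independence that permits exact recovery beyond sparsity $O(\sqrt d)$. The table summarizes our bounds for constant $\mu$, $r=\mathrm{poly}(d)$, a warm start, and a sufficiently large polynomial number of samples.

| Supports | Sparsity | Minimax entrywise error |
|---|---|---|
| pairwise uniform | $s\le\sqrt d/(2\mu)$ | $0$ |
| pairwise uniform | $5\sqrt d\le s\le cd/\log d$ | $\Theta(\lVert A^*\rVert_\infty\sqrt{r\log r/n})$ |
| four-wise uniform | $s\approx32\sqrt d$ | $\Omega(1/\sqrt{dn})$ |
| five-wise uniform | $s\le cd^{2/3}$ | $0$ |
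| $(2\ell+1)$-wise uniform, $\ell$ fixed | $s\le c\,d^{\ell/(\ell+1)}/\ell$ | $0$ |

The lower bounds apply to all estimators. In particular, they exclude linear convergence with a fixed number of samples per step, even when all signs are identified correctly.

### 1.3 Organization

Section 2 describes the algorithm behind the upper bounds and the obstruction behind the lower bounds. Section 3 states the assumptions and results, and Section 4 proves the lower bounds. Auxiliary lemmas and the analysis of the algorithm are in the appendices.

**Notation.** The columns of $A$ are $a_j$, and $A_S$ consists of those indexed by $S$. We write $\|A\|_\infty$ for the largest absolute entry, $\|A\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. The falling factorial is $(s)_j$ and the indicator is $\mathbb I(\cdot)$. Constants $c,C,c_0,c_1>0$ depend only on the bounds $m,M$ in (C1). Throughout, $d$ is sufficiently large.

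## 2 Algorithm

> **Algorithm 1.** *Input:* the samples, an initial estimate $A^{(0)}$, and the bounds $m,M$ and mean absolute value $\bar m$ of a nonzero coefficient.
>
> 1. Let $S_i=\{j:|\langle a^{(0)}_j,y^i\rangle|>m/2\}$, and let $n_j$ be the number of $i$ with $j\in S_i$.
> 2. Form the matrix $B$ with columns $b_j=\frac1{\bar mn_j}\sum_{i:\,j\in S_i}\mathrm{sgn}\langle a_j^{(0)},y^i\rangle\,y^i$.
> 3. For $t=1,2,\dots$, draw $i$ uniformly from $\{1,\dots,n\}$. If $\sigma_{\min}(B_{S_i})\ge r^{-3}/2$, let $\hat x$ minimize $\|y^i-Bx\|$ over $x$ supported on $S_i$, and set
> $$B\leftarrow B+\eta\,(y^i-B\hat x)\hat x^\top,\qquad \eta=1/(16M^2s).$$
> Let $A^{(t)}$ be $B$ with its columns normalized.

Steps 1 and 2 are standard thresholding and signed averaging (Arora et al., 2014; Schnass, 2015). Step 3 alternates least squares with a gradient step.

### 2.1 Errors that the residual does not detect

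Suppose that a coordinate vector $e_0$ can be written as $Ac^S$ with $c^S$ supported on $S$. For any $w$, and any $x$ supported on $S$,
$$(A+e_0w^\top)x=A\big(x+\langle w,x\rangle c^S\big). \tag{2}$$
A change in one row of the dictionary is thus absorbed by the coefficients, and the residual stays zero. If every support containing $j$ spans $e_0$, then the entry $A_{0j}$ can be learned only from the distribution of the coefficients. Our task is to arrange this with an incoherent dictionary and exactly uniform marginals.

## 3 Main Results and Assumptions

### 3.1 Assumptions

**Assumptions on $A^*$**

- **(A1) Incoherence.** For $i\ne j$, $|\langle a_i^*,a_j^*\rangle|\le\alpha:=\mu/\sqrt d$, where $\mu\ge1$.
- **(A2) Normalized columns.** $\|a_j^*\|=1$ for all $j$.
- **(A3) Bounded max-norm.** $\|A^*\|_\infty\le\beta$.

Chatterji and Bartlett take $\beta$ to be a small multiple of $1/s$. With (A2) this forces $s<\sqrt d$, so we leave $\beta$ free.

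**Assumption on the initial estimate**

- **(B1)** We are given $A^{(0)}$ with $\|A^{(0)}-A^*\|_\infty\le R$.

**Assumptions on $x^*$**

- **(C1) Independent coefficients.** The nonzero entries are i.i.d. and independent of the support. They have mean zero, variance one, and absolute value in $[m,M]$, where $m>0$.
- **(C2) $k$-wise uniform support.** The support $S$ has size $s$, and $\mathbb P(I\subseteq S)=(s)_{|I|}/(r)_{|I|}$ whenever $|I|\le k$. Here $k\ge2$.

The case $k=2$ is the support assumption of Chatterji and Bartlett. For the upper bounds we also require
$$\big(s\alpha^2+dR^2(1+s\alpha)\big)\log(nr)\le c_0 \tag{3}$$
for a small constant $c_0$. When $R\le1/d$, this amounts to $s\le cd/(\mu^2\log(nr))$.

In the lower bounds, an *estimator* is given the samples, $A^{(0)}$, the law of $x^*$, and the support and signs of every code. There we take $m=1/2$ and $M=2$.

### 3.2 Main Results

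**Theorem 1 (four-wise uniformity is not enough).** *Let $q=4^\nu$ with $\nu$ odd and large. Put*
$$d=65q^2+1,\quad r=128q^2+1,\quad s=256q+1\le32\sqrt d,\quad \mu=9,\quad \beta=9/\sqrt d .$$
*There are a matrix $A^{(0)}$ and a code distribution satisfying (C1) and (C2) with $k=4$ for which the following holds. For every $R>0$, every $n$ and every estimator $\hat A$, some $A^*$ satisfying (A1)–(A3) and (B1) has*
$$\mathbb P\Big(\|\hat A-A^*\|_\infty\ge c\min\big\{R,\,1/\sqrt{dn}\big\}\Big)\ge\tfrac14 .$$

**Theorem 2 (five-wise uniformity is enough).** *Assume (A1), (A2), (B1), (C1), (C2) and (3), with $n=r^{60}$. Suppose that either*

*(i) $s\le\sqrt d/(2\mu)$, or*

*(ii) $k\ge2\ell+1$ and $s\le\frac{c_1}{\ell}(d/\mu^2)^{\ell/(\ell+1)}$ for some integer $\ell\ge2$.*

*Then with probability at least $1-C/r$, Algorithm 1 satisfies $\|A^{(t)}-A^*\|_\infty\le(1-r^{-11})^t$ for all $t\ge1$.*

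We have not optimized the powers of $r$.

**Theorem 3 (minimax error for pairwise uniform supports).** *Let*
$$\varepsilon_n=\min\big\{R,\ \beta,\ \beta\sqrt{r\log r/n}\big\}.$$

*(a) Fix an integer $\kappa\ge3$ and let $q$ be a large power of two. Put $d=q(q-1)/4+1$, $r=q^\kappa$ and $\mu=2\kappa$. Let $5\sqrt d\le s\le d$ and $(d-1)^{-1/2}\le\beta\le d^{-1/4}$. There are a matrix $A^{(0)}$ and a code distribution satisfying (C1) and (C2) with $k=2$ for which the following holds. For every $R>0$, every $n$ and every estimator $\hat A$, some $A^*$ satisfying (A1)–(A3) and (B1) has*
$$\mathbb P\big(\|\hat A-A^*\|_\infty\ge c\,\varepsilon_n\big)\ge\tfrac12 .$$

*(b) Under the assumptions of Section 3.1, including (3), a polynomial-time estimator has entrywise error at most $C\varepsilon_n$ with probability at least $1-C/r$.*

**Remark 4.** The dictionaries in Theorem 3(a) have operator norm of order $\beta\sqrt r$. At the smallest $\beta$ this is $O(\sqrt{r/d})$, so the usual operator norm assumption does not restore exact recovery. For larger $\beta$, the error $\beta\sqrt{r\log r/n}$ grows in proportion to the operator norm. At $\beta=d^{-1/4}$ and $s\asymp\sqrt d$, a small error $\varepsilon$ requires $\Omega(r\log r/(s\varepsilon^2))$ samples. This is the expression that Chatterji and Bartlett give as an upper bound in their regime.

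## 4 Proof of the Lower Bounds

Fix an even, nonnegative Lipschitz function $\phi$, supported on $\{1/2\le|x|\le2\}$, such that $p=\phi^4$ is a probability density of variance one. In both constructions the nonzero coefficients have density $p$. The next two lemmas are proved in Appendix A.

**Lemma 5.** *Let $x\sim p$, and let $p'$ be the density of $\lambda x+\xi$, where $|\lambda-1|,|\xi|\le\epsilon\le1/4$. Put $\bar p=p'\,\mathbb I(p'\le16p)$. Then*
$$\int\sqrt{pp'}\ge1-C\epsilon^2,\qquad \int\bar p\ge1-C\epsilon^4,\qquad \int\bar p^2/p\le1+C\epsilon^2 .$$

**Lemma 6.** *A $k$-wise uniform set remains $k$-wise uniform if uniformly random elements are added or deleted to reach another fixed size. If the new size is drawn independently from a binomial distribution over the ground set, the membership indicators become $k$-wise independent.*

### 4.1 Proof of Theorem 1

*Step 1: A block with many short relations.* Let $K$ be the field with $\sqrt q=2^\nu$ elements. On powers of $K$ we use the $\mathbb F_2$-valued pairing $\langle v,w\rangle=\sum_i\mathrm{Tr}(v_iw_i)$. Let $V=K^4$, so that $|V|=q^2$, and let $H_{vw}=(-1)^{\langle v,w\rangle}/q$ be the orthogonal Walsh matrix. Put
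$$U=H\,\mathrm{diag}\big((-1)^{\mathrm{Tr}(v_1v_2+v_3v_4)}\big).$$
The quadratic form in the exponent is bent, so all entries of $U$ and of $UH$ are $\pm1/q$.

A *block* consists of the columns of $U$ and of $UH$, indexed by two copies of $V$ that we call its *halves*. Its coherence is $1/q$.

A *comb* is a subset of a block whose halves are $v_0+W$ and $w_0+W^\perp$, where $W$ is an $\mathbb F_2$-subspace of size $q$. The vector $\sum_{w\in w_0+W^\perp}(-1)^{\langle v_0,w\rangle}He_w$ has entries $\pm1$ on $v_0+W$ and vanishes elsewhere. Hence the $2q$ vectors of a comb satisfy a linear relation with coefficients $\pm1$.

*Step 2: Three statistics.* Let $\Gamma$ be the group that acts on the two halves by $v\mapsto Lv+v_0$ and $w\mapsto L^{-\top}w+w_0$, with $L$ invertible and $\mathbb F_2$-linear. It maps combs to combs.

The *shape* of a subset of a block is the pair of sizes of its halves. The affine group over $\mathbb F_2$ is 3-transitive. Therefore $\Gamma$ is transitive on the subsets of each shape of total size at most four, with three exceptions:

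- The shapes $(4,0)$ and $(0,4)$ each have two orbits, according to whether the four points sum to zero.
- The shape $(2,2)$ has two orbits, according to the value of $\langle v+v',w+w'\rangle$.

Define functions $k_1,k_2,k_3$ on four-element sets, supported on these three shapes respectively, by
$$k_1,k_2=24\,\mathbb I(\text{the sum is zero})-\frac{24}{q^2-3},\qquad k_3=4(-1)^{\langle v+v',w+w'\rangle}+\frac4{q^2-1}.$$
Each sums to zero over its shape. For a subset $G$ of a block, put
$$X(G)=\sum_{I\subseteq G,\ |I|=4}\big(q^{-2}k_1(I),\ q^{-2}k_2(I),\ q^{-3}k_3(I)\big).$$
If $G$ has a $\Gamma$-invariant law and $\mathbb EX(G)=0$, then $\mathbb P(I\subseteq G)$ takes the same value on the two orbits of each exceptional shape.

A comb has $X=(q,q,q)+o(q)$. To cancel it we need sets with a deficit in each coordinate. Lemma 7 in Appendix A gives sets $G_1,G_2,G_3$, with at most $q$ points in each half, such that up to $o(1)$,
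$$X(G_1)=(-1,0,0),\qquad X(G_2)=(0,-1,0),\qquad X(G_3)=(3,3,-1). \tag{4}$$

We will *pad* these sets with uniformly random points until their halves have prescribed sizes in $[q,3q]$. Padding multiplies each coordinate of $X$, in expectation, by a factor $1-O(1/q)$. To see this, let $|I_0|\le3$. By transitivity, $\sum_{I\supseteq I_0}k_a(I)$ depends only on the shape of $I_0$, so it is zero. Expanding $\prod_{z\in I}(1-\mathbb I(z\in G))$ now gives
$$\sum_{I\subseteq G}k_a(I)=\sum_{I\cap G=\emptyset}k_a(I).$$
A set $I$ disjoint from $G$ stays disjoint after padding with probability $1-O(1/q)$. This probability is the same for all such $I$ of a given shape, which proves the claim.

*Step 3: The support distribution.* The index set consists of 64 blocks and one further index $*$. Draw $S$ as follows.

1. Include $*$ with probability $s/r$.
2. Given this choice, draw the sizes of the intersections of $S$ with the 128 halves. Use a law supported on $[q,3q]^{128}$ with the same total, and the same moments up to order four, as for a uniform $s$-set under the same conditioning. Lemma 8 provides such a law.
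3. Assign a *core* to each block. If $*\in S$, three uniformly chosen blocks get a comb and the others get the empty set. If $*\notin S$, each block independently gets $G_a$ with probability $w_a$, for $a=1,2,3$, and otherwise gets the empty set.
4. Independently in each block, apply a uniform element of $\Gamma$ to the core and pad it to the chosen sizes.

A given block gets a comb with probability $\frac sr\cdot\frac3{64}=\frac{3+o(1)}{32q}$. By (4), the condition $\mathbb EX=0$ for that block is a linear system in $(w_1,w_2,w_3)$ whose coefficients converge to those of
$$\tfrac3{32}(1,1,1)+w_1(-1,0,0)+w_2(0,-1,0)+w_3(3,3,-1)=0 .$$
The limiting system is nonsingular. Its solution $(\frac{12}{32},\frac{12}{32},\frac3{32})$ is positive and has sum less than one. So for large $q$ there are valid probabilities $w_a$ that give $\mathbb EX=0$ exactly.

We check that $S$ is four-wise uniform. Let $|I|\le4$, and condition on the choices in items 1–3. The blocks are then independent and $\Gamma$-invariant. Suppose first that $I$ is not a set of exceptional shape within one block. By transitivity, the conditional probability that $I\setminus\{*\}\subseteq S$ is
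$$\prod_{\text{halves }h}\frac{(|S\cap h|)_{|I\cap h|}}{(q^2)_{|I\cap h|}} .$$
This is a polynomial of degree at most four in the sizes. The same formula holds for a uniform $s$-set, so $\mathbb P(I\subseteq S)$ has the required value. For an exceptional shape, the same argument gives the required average over all sets of that shape in the block. The condition $\mathbb EX=0$ then gives the required value for each set.

*Step 4: The dictionary.* Write $\mathbb R^d=\mathbb Re_0\oplus(\mathbb R^V)^{65}$. Place the 64 blocks in the first 64 copies of $\mathbb R^V$, and call their vectors $g_j$. Let $a_*$ be the constant unit vector in the last copy. For numbers $\tau_j\in[-1/q,1/q]$, let $A^{(0)}$ have the columns $a_*$ and
$$a_j=(g_j+\tau_je_0)/\sqrt{1+\tau_j^2}.$$

Every support $S\ni*$ contains three disjoint combs. The relation $\sum_j\epsilon_jg_j=0$ of a comb gives
$$\sum_j\epsilon_j\sqrt{1+\tau_j^2}\;a_j=Ze_0,\qquad Z=\sum_j\epsilon_j\tau_j .$$
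Use the comb with the largest $|Z|$ and divide by $Z$. This gives $c^S$, supported on $S\setminus\{*\}$, with $A^{(0)}c^S=e_0$ and $\|c^S\|^2\le4q/Z^2$.

Choose the $\tau_j$ independently and uniformly. The three sums are then independent, with densities at most $q/2$. The largest therefore satisfies $\mathbb P(|Z|\le z)\le(qz)^3$, which gives $\mathbb EZ^{-2}\le3q^2$. Hence we can fix the $\tau_j$ so that
$$\mathbb E\big[\|c^S\|^2\mid *\in S\big]\le12q^3. \tag{5}$$

*Step 5: Two hypotheses.* Let $\delta=\min\{R,c/\sqrt{dn}\}\le1/q$. Obtain $A'$ from $A^{(0)}$ by replacing $a_*$ with $\sqrt{1-\delta^2}\,a_*+\delta e_0$. Both matrices have unit columns, entries at most $1/q$, and coherence at most $1/q+1/q^2\le9/\sqrt d$. Also $\|A'-A^{(0)}\|_\infty=\delta$.

We have $A'x=A^{(0)}x'$, where $x'=x$ if $*\notin S$, and otherwise
$$x'_*=\sqrt{1-\delta^2}\,x_*,\qquad x'_j=x_j+\delta c^S_jx_*\quad(j\ne*).$$
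So the observations under the two hypotheses are the same function of $(S,x,\mathrm{sgn}\,x)$ and of $(S,x',\mathrm{sgn}\,x)$ respectively.

Fix $S\ni*$ with $\delta\|c^S\|\le1/8$. Then $\mathrm{sgn}\,x'=\mathrm{sgn}\,x$. Given $x'_*$, the other coordinates are independent and are shifted by at most $2\delta|c_j^S|$. By Lemma 5, the Hellinger affinity of the two conditional laws is at least $1-C\delta^2(1+\|c^S\|^2)$. For $C\ge64$, this bound holds trivially when $\delta\|c^S\|>1/8$.

By (5), the affinity for one sample is at least $1-C\frac sr\delta^2q^3\ge1-C'\delta^2d$. For small $c$, the affinity for $n$ samples is at least $0.9$, so the total variation distance is less than $1/2$. No estimator can then be within distance less than $\delta/2$ of the truth with probability above $3/4$ under both hypotheses. ∎

### 4.2 Proof of Theorem 3(a)

Here every support will span $e_0$, so every column can be perturbed.

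*Step 1: The dictionary.* Index the columns by the space $\mathcal F$ of polynomials of degree less than $\kappa$ over $\mathbb F_q$. Fix $Y\subset\mathbb F_q$ of size $q/4$. Define unit vectors $g_f\perp e_0$ by
$$g_f(z,\lambda)=(-1)^{\mathrm{Tr}(\lambda f(z))}/\sqrt{d-1},\qquad z\in Y,\ \lambda\in\mathbb F_q\setminus\{0\}.$$
If $f-f'\neq0$ has $u\le\kappa-1$ roots in $Y$, then $\langle g_f,g_{f'}\rangle=(4u-1)/(q-1)$. For large $q$, this is at most $(2\kappa-1)/\sqrt d$ in absolute value.

Put $\tau=\beta/2$, and let $A^{(0)}$ have the columns $a_f=\sqrt{1-\tau^2}\,g_f+\tau e_0$. Its rows are multiples of distinct characters of $\mathcal F$, which gives the operator norm stated in Remark 4. Let
$$\delta=\min\big\{R,\ \tau,\ c\,\tau\sqrt{r\log r/n}\big\}.$$
Obtain $A^f$ by replacing $\tau$ with $\tau+\delta$ in column $f$ only. Since $\beta^2\le d^{-1/2}$, each $A^f$ satisfies (A1)–(A3) and (B1). Any two of these matrices are at entrywise distance at least $\delta$.

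A *direction* is a one-dimensional subspace of $\mathcal F$, and there are $N=(r-1)/(q-1)$ of them. Call a direction *free* if its nonzero polynomials have no root in $Y$. A random nonzero polynomial vanishes at a given point with probability at most $1/q$, so at least $3N/4$ directions are free.

By orthogonality of characters, the $g_f$ sum to zero along every affine line with a free direction. Hence, for a disjoint union $P$ of such lines,
$$\sum_{f\in P}a_f=\tau|P|\,e_0 . \tag{6}$$

*Step 2: The support distribution.* Let $b=\lfloor s/2q\rfloor$, so that $1\le b\le q/2$. Given a direction $h'$, draw a set of size $2bq$ as follows.

1. Choose a uniform free direction $h$, and a two-dimensional subspace $E$ containing $h$ and $h'$.
2. Choose a uniform sequence of $2b$ distinct cosets of $E$.
3. In each of the first $b$ cosets take a uniform line of direction $h$. In each of the others take a uniform line of direction $h'$.

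Let $\nu_{h'}$ be the law of the direction of the difference of two random distinct points of this set. The two points lie on a common line of the first kind with probability
$$a=\frac{q-1}{2(2bq-1)}\ge\frac3{2(q-1)},$$
where we used $2bq\le d\le q^2/4$. They lie on a common line of the second kind with the same probability. Otherwise their difference is uniform on $\mathcal F\setminus E$. Thus $\nu_{h'}(w)=a\,\mathbb I(w=h')+\rho_{h'}(w)$, where $\rho_{h'}$ has total mass $1-a$. Since $r\ge q^3$,
$$\rho_{h'}(w)\le\frac{4a}{3N}+(1-2a)\frac{q-1}{r-q^2}\le\frac1N\Big(1-\frac{2a}3+\frac1{q-1}\Big)\le\frac1N .$$

The numbers $(1/N-\rho_{h'}(w))/a$ therefore form a stochastic matrix indexed by $(h',w)$. Let $\pi$ be a stationary distribution of this matrix. Stationarity says exactly that $\sum_{h'}\pi(h')\nu_{h'}(w)=1/N$ for all $w$.

Draw $h'$ from $\pi$. The law of the resulting set is invariant under translations and nonzero scalings, and these act transitively on the pairs of points with a given direction. So the set is pairwise uniform. Pad it to size $s$ using Lemma 6.

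Every support $S$ now contains a disjoint union $P$ of free lines with $|P|=bq\ge s/4$. By (6), $e_0=A^{(0)}c^S$ for some $c^S$ supported on $S$ with $\|c^S\|_\infty\le4/(\tau s)$.

*Step 3: Comparing the hypotheses.* Column $f$ of $A^f$ equals $\theta a_f+\zeta e_0$, where
$$\theta=\sqrt{\frac{1-(\tau+\delta)^2}{1-\tau^2}}\in[1-4\tau\delta,\,1],\qquad \zeta=\tau+\delta-\theta\tau\in[0,2\delta].$$
Hence $A^fx=A^{(0)}x'$, with $x'=x+x_f\big((\theta-1)e_f+\zeta c^S\big)$.

If $f\notin S$, then $x'=x$. If $f\in S$, coordinate $f$ is multiplied by a factor within $\epsilon_f=4\tau\delta+8\delta/(\tau s)$ of one. Given $x_f'$, the other coordinates are independent and are shifted by at most $\epsilon_j=16\delta/(\tau s)$. Using $\tau^4s\le1$ and $\delta\le\tau$, we get
$$\sum_{j\in S}\epsilon_j^2\le\frac{C\delta^2}{\tau^2s},\qquad \max_j\epsilon_j\le\frac C{\sqrt d}.$$
In particular no sign changes. So under every hypothesis, the observations are one fixed function of the $n$ pairs $(S,x')$.

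Let $P_f$ be the joint density of these pairs under $A^f$, and let $P_0$ be their density under $A^{(0)}$. Truncate each perturbed conditional density as in Lemma 5, and call the resulting product $\bar P_f\le P_f$. Since $\mathbb P(f\in S)=s/r$, for small $c$ we obtain
$$\int\frac{\bar P_f^2}{P_0}\le\Big(1+\frac{C\delta^2}{\tau^2r}\Big)^n\le\sqrt r,\qquad 1-\int\bar P_f\le\frac{Cn\delta^2}{\tau^2rd}\le\frac{C\log r}d .$$

The events $\mathcal E_f=\{\|\hat A-A^f\|_\infty<\delta/2\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1r\sum_fP_f(\mathcal E_f)\le\frac{C\log r}d+\frac{r^{1/4}}r\sum_f\sqrt{P_0(\mathcal E_f)}\le\frac{C\log r}d+r^{-1/4}.$$
This is less than $1/2$ for large $q$, so some $f$ has $P_f(\mathcal E_f)<1/2$. ∎

## 5 Conclusion

For incoherent dictionaries, sparsity of order $\sqrt d$ is the limit of exact local recovery when the supports are assumed to be at most four-wise uniform. One more order of independence moves the limit to at least $d^{2/3}$.

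We do not know whether $2/3$ is the right exponent for five-wise uniform supports. The optimal sample size for exact recovery in that setting is also open. Our lower bounds use continuous coefficients, and some restriction of this kind is needed, since signs determine $\pm1$ codes exactly.

## A Additional Details for the Lower Bounds

### A.1 Proof of Auxiliary Lemmas

**Proof of Lemma 5.** We have $p'=\tilde\phi^4$ with $\tilde\phi(x)=\lambda^{-1/4}\phi((x-\xi)/\lambda)$. Both $\phi$ and $\tilde\phi$ are supported in $[-3,3]$, and $\|\tilde\phi-\phi\|_\infty\le C\epsilon$. Hence
$$1-\int\sqrt{pp'}=\frac12\int(\tilde\phi^2-\phi^2)^2\le C\epsilon^2.$$

Let $G=\{\tilde\phi\le2\phi\}$. Outside $G$ we have $\tilde\phi<2(\tilde\phi-\phi)\le C\epsilon$, which proves the second claim. On $G$ we have $|p'-p|\le C\phi^3\epsilon$. Therefore
$$\int_G\frac{p'^2}p=\int_G\frac{(p'-p)^2}p+2\int_Gp'-\int_Gp\le C\epsilon^2+1 .$$
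The last step uses $\int_Gp'\le\int_Gp$, which holds because $p'>p$ outside $G$. ∎

**Proof of Lemma 6.** Let $|I|\le k$, and let $S'$ be the resized set. By inclusion–exclusion, $S\cap I$ has the same law as for a uniform set. The law of $S'\cap I$ given $S$ depends only on $S\cap I$. So $S'\cap I$ also has the same law as for a uniform set. Finally, a uniform set of binomial size has independent membership indicators. ∎

### A.2 Ingredients of the four-wise uniform distribution

**Lemma 7.** *There are subsets $G_1,G_2,G_3$ of a block, with at most $q$ points in each half, that satisfy (4).*

**Proof.** If a half contains $q$ points, the constant term of $k_1$ or $k_2$ contributes $-1+o(1)$ to $X$. The constant term of $k_3$ contributes $o(1)$.

*The sets $G_1$ and $G_2$.* Identify $V$ with $\mathbb F_q^2$ as an $\mathbb F_2$-space, and place $\{(x,x^3):x\in\mathbb F_q\}$ in one half. Four distinct elements of $\mathbb F_q$ with sum zero have the form $x,x+a,x+b,x+a+b$. Their cubes sum to $ab(a+b)\ne0$. So no four points of the set sum to zero, which gives the stated values.

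*The set $G_3$.* For $x\in K^2$, put
$$\psi(x)=\mathrm{Tr}(x_1x_2^3),\qquad F(x)=\big(x_2^3,\ x_1x_2^2+\sqrt{x_1x_2}\big).$$
Let $G_3$ have the halves $\{(x,F(x)):x\in K^2\}$ and $\{(F(y),y):y\in K^2\}$. Expanding $\psi(x+y)$ and using $\mathrm{Tr}(z)=\mathrm{Tr}(z^2)$ gives
$$\big\langle(x,F(x)),(F(y),y)\big\rangle=\psi(x+y)+\psi(x)+\psi(y). \tag{7}$$

Cubing permutes $K$ because $\nu$ is odd. It follows that $\sum_y(-1)^{\psi(y+a)+\psi(y)}=0$ for $a\ne0$: if $a_2\ne0$ the sum over $y_1$ vanishes, and if $a_2=0$ the sum over $y_2$ vanishes. So the $q\times q$ sign matrix $J$ with exponents (7) has orthogonal rows. Consequently
$$\sum_{x\ne x'}\sum_{y\ne y'}J_{xy}J_{x'y}J_{xy'}J_{x'y'}=-q^2(q-1),$$
and the third coordinate of $X(G_3)$ is $-1+o(1)$.

The map $F$ is quadratic over $\mathbb F_2$. Its sum over any coset of a subspace $\{0,a,b,a+b\}$ is therefore
$$\big(a_2b_2(a_2+b_2),\ \ a_1b_2^2+b_1a_2^2+\sqrt{a_1b_2+b_1a_2}\big).$$
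The first coordinate vanishes exactly when the subspace contains a nonzero vector of the form $a=(a_1,0)$. The second then vanishes exactly when $b_2=0$ or $a_1b_2^3=1$. The number of such subspaces is
$$\frac{(\sqrt q-1)(\sqrt q-2)}6+\frac{(\sqrt q-1)\sqrt q}2=\Big(\frac23+o(1)\Big)q .$$
Each has $q/4$ cosets. So each of the first two coordinates of $X(G_3)$ is $24\cdot\frac23\cdot\frac14-1+o(1)=3+o(1)$. ∎

**Lemma 8.** *Partition a set into 128 parts of size $q^2$. Let $z$ be the vector of intersection sizes of a uniform subset of size $s'\in\{256q,256q+1\}$. For large $q$, some random integer vector in $[q,3q]^{128}$ with sum $s'$ has the same moments as $z$ up to order four.*

**Proof.** The vector $(z-\mathbb Ez)/\sqrt q$ lies in the sum-zero hyperplane $\mathcal H$. By the central limit theorem for the multivariate hypergeometric law and Hoeffding's tail bound, it converges with all moments to a nondegenerate Gaussian vector $g$ on $\mathcal H$.

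Let $\Phi$ list the monomials of degrees one to four in coordinates on $\mathcal H$. The point $\mathbb E\Phi(g)$ is interior to the convex hull of $\Phi(\mathcal H)$. Otherwise, some nonzero nonnegative polynomial would have mean zero under $g$. It is therefore interior to the convex hull of finitely many points $\Phi(h_a)$, and this property survives small perturbations of all the points involved.

Each $h_a$ is within $O(q^{-1/2})$ of $(z_a-\mathbb Ez)/\sqrt q$ for some integer vector $z_a$ with sum $s'$. For large $q$, these vectors lie in $[q,3q]^{128}$, and a mixture of them has the moments of $z$. ∎

## B Analysis of the Algorithm

In this appendix $A=A^*$. We take $c_0\le1/100$, so that (3) implies $s\le r/100$.

### B.1 Proof of Theorem 3(b)

Fix a support $S$ and an index $j$, and put $w=a_j^{(0)}-a_j$. Then
$$\langle a_j^{(0)},y\rangle-x_j^*=\sum_{l\in S\setminus\{j\}}\langle a_j,a_l\rangle x^*_l+\langle A_S^\top w,x^*_S\rangle .$$
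By Gershgorin's theorem, $\|A_S\|^2\le1+s\alpha$. So the coefficients of this linear form in $x^*$ have squared norm at most $2s\alpha^2+2dR^2(1+s\alpha)$. By Hoeffding's inequality and (3), with probability at least $1-1/r$ the form is smaller than $m/2$ in absolute value for all samples and all $j$. Step 1 then finds all supports and signs.

If $n\le Cr\log r$, output $A^{(0)}$ when $R\le\beta$ and the zero matrix otherwise. If $n>Cr\log r$, output the matrix from Step 2. With the true supports and signs, Chernoff's bound gives $n_j\ge ns/2r$ for all $j$ with probability at least $1-1/r$. Moreover,
$$b_j-a_j=\frac1{\bar mn_j}\sum_{i:\,j\in S_i}\Big[(|x_j^{i*}|-\bar m)a_j+\mathrm{sgn}(x_j^{i*})\sum_{l\in S_i\setminus\{j\}}x_l^{i*}a_l\Big].$$
Condition on the supports and apply Hoeffding's inequality to the two sums. For the second, condition also on the $x_j^{i*}$. With probability at least $1-1/r$, every entry of every column is at most $C\beta\sqrt{s\log r/n_j}\le C'\beta\sqrt{r\log r/n}$ in absolute value. ∎

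### B.2 Conditioning without an operator norm bound

**Lemma 9.** *Let $\tilde A$ have $N\le r$ unit columns and coherence at most $\tilde\alpha$. Let $U$ be a random set of columns whose indicators are $2\ell$-wise independent with mean $\rho\le1/2$. Put $v=\rho N$ and $\theta=32\ell v\tilde\alpha^2$. If $v\ge\ell+1$ and $v\theta^\ell\le10^{-3}$, then $\sigma_{\min}(\tilde A_U)\ge1/(800\ell r)$ with probability at least $0.99$.*

**Proof.** Let $D$ be the diagonal matrix of indicators. Put $\xi_j=D_{jj}-\rho$, $G=\tilde A^\top\tilde A-I$ and $T=(D-\rho I)G$.

*Step 1: Moments.* For $1\le i\le\ell$, with indices read cyclically,
$$\|T^iD\|_F^2=\sum_{j_0,\dots,j_{2i-1}}\xi_{j_0}^2D_{j_ij_i}\prod_{a\ne0,i}\xi_{j_a}\prod_aG_{j_aj_{a+1}} .$$
A term has mean zero if some value occurs exactly once, at a position other than $0$ and $i$. Each remaining term has $b\le i+1$ distinct values, and its mean is at most $\rho^b\tilde\alpha^{2i}$ in absolute value. At most $\binom{2i}bb^{2i-b}N^b$ sequences have $b$ values. Since $v\ge i+1$,
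$$\mathbb E\|T^iD\|_F^2\le4^i(i+1)^{i-1}v^{i+1}\tilde\alpha^{2i}\le v(\theta/4)^i.$$
Without the factor $D_{j_ij_i}$ we lose at most one power of $\rho$, so $\mathbb E\|T^i\|_F^2\le N(\theta/4)^i$. Since $\theta\le1$, Markov's inequality shows that with probability at least $0.99$,
$$2^\ell\|T^\ell D\|\le\tfrac12,\qquad \sum_{i=0}^{\ell-1}2^{i+1}\|T^i\|\le400\ell\sqrt r. \tag{8}$$

*Step 2: A vector near the kernel is nearly an eigenvector of $T$.* Let $h$ be a unit vector supported on $U$. Then $Th=\lambda h+e$, where $\lambda=-(1-\rho)$ and $e=(D-\rho I)\tilde A^\top\tilde Ah$. Iterating gives
$$T^\ell h=\lambda^\ell h+\sum_{i=0}^{\ell-1}\lambda^{\ell-1-i}T^ie .$$
We have $|\lambda|\ge1/2$ and $\|e\|\le\sqrt r\|\tilde Ah\|$. So (8) yields $1\le\frac12+400\ell r\|\tilde Ah\|$. ∎

Call a set $S$ *stable* if $\sigma_{\min}(A_S)\ge r^{-3}$.

**Lemma 10.** *Assume the hypotheses of Theorem 2. Let $S,S'$ be independent supports, each conditioned to contain $j$. Then $S\cup S'$ is stable with probability at least $0.98$.*

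**Proof.** If $s\le1/(2\alpha)$, Gershgorin's theorem gives $\sigma_{\min}^2\ge1-(2s-2)\alpha\ge2\alpha$, which suffices.

Otherwise (ii) holds and $\alpha^{-2}<4s^2$. Then (ii) gives $\ell\le4c_1s$, and (3) gives $s\ge1/(4c_0)$. Project the columns other than $a_j$ onto $a_j^\perp$ and normalize them. The resulting matrix $\tilde A$ has coherence at most $(\alpha+\alpha^2)/(1-\alpha^2)\le2\alpha$.

The sets $S\setminus\{j\}$ and $S'\setminus\{j\}$ are $2\ell$-wise uniform. This is where one order of independence is spent. Using Lemma 6, resize them independently to binomial sizes of mean $2(s-1)$, and let $U$ be the union. Its indicators are $2\ell$-wise independent, with $2(s-1)\le v\le4s$. For small $c_0$, Chernoff's bound shows that $U\supseteq(S\cup S')\setminus\{j\}$ with probability at least $0.99$. By (ii),
$$v\theta^\ell\le4s(512\ell s\alpha^2)^\ell\le(512c_1)^{\ell+1}.$$
Hence Lemma 9 applies for small $c_1$.

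On these two events, let $h=(h_j,h')$ be a unit vector supported on $S\cup S'$. If $\|h'\|\ge1/4$, projecting onto $a_j^\perp$ gives $\|Ah\|\ge1/(6400\ell r)\ge r^{-3}$. Otherwise $\|Ah\|\ge|h_j|-\alpha\sqrt{2s}\|h'\|\ge1/2$. ∎

### B.3 Curvature of the loss

Let $\Pi_S$ be the projection onto the orthogonal complement of the span of $A_S$. The next lemma is a probabilistic form of the subspace intersection argument for uniqueness (see Garfinkle and Hillar, 2016).

**Lemma 11.** *Assume the hypotheses of Theorem 2, and let $S_i$ be the true supports. With probability at least $1-1/r$, every matrix $W$ whose columns satisfy $w_j\perp a_j$ has*
$$\mathcal Q(W):=\frac1n\sum_i\mathbb I(S_i\text{ stable})\,\|\Pi_{S_i}Wx^{i*}\|^2\ge r^{-8}\|W\|_F^2 .$$

**Proof.** Fix $j$ and a unit vector $u\perp a_j$, and put $\epsilon=r^{-3}/(5s)$. Call $S\ni j$ *close* if $\|u-Ac^S\|\le\epsilon$ for some $c^S$ supported on $S$. In that case
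$$\tfrac12\le\langle u,Ac^S\rangle\le\sum_{l\ne j}|c_l^S|,$$
so some index $l(S)\ne j$ has $|c^S_{l(S)}|\ge1/(2s)$.

Take $S,S'$ as in Lemma 10. If both are close and their union is stable, then $\|c^S-c^{S'}\|\le2\epsilon r^3<1/(2s)$. This forces $l(S)\in S'$. By pairwise uniformity, that event has probability at most $0.01$ given $S$. Hence $\mathbb P(S\text{ close})^2\le0.03$. So, given $j\in S$, with probability at least $1/2$ the set $S$ is stable and $\|\Pi_Su\|>\epsilon$.

By (C1), it follows that
$$\mathbb E\mathcal Q(W)=\sum_j\mathbb E\big[\mathbb I(j\in S,\ S\text{ stable})\,\|\Pi_Sw_j\|^2\big]\ge\frac{s\epsilon^2}{2r}\|W\|_F^2\ge2r^{-8}\|W\|_F^2 .$$
The matrix of the form $\mathcal Q$ is an average of $n$ independent matrices, each of Frobenius norm at most $\sqrt dM^2s\le r^2$. By Chebyshev's inequality, it is within $r^{-8}$ of its mean with probability at least $1-r^{20}/n$. ∎

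### B.4 Proof of Theorem 2

Apply Section B.1 with $\beta=1$, together with Lemma 11. With probability at least $1-C/r$, all supports are found, Step 2 gives $\|B-A\|_F\le r^{-25}$, and the bound of Lemma 11 holds. Fix such a sample.

*Step 1: One update.* Suppose $\|B-A\|_F\le r^{-13}$. Write $B=A\Lambda+W$, with $\Lambda$ diagonal and $w_j\perp a_j$. The diagonal entries of $\Lambda$ lie in $[1/2,2]$. Put
$$\Delta=\|W\|_F=\min_{\Lambda'\text{ diagonal}}\|B-A\Lambda'\|_F\le r^{-13}.$$

Let $y=Ax^*$ be the chosen sample, with support $S$, and put $z=\Lambda^{-1}x^*$. Then $y=Bz-Wz$ and $\eta\|z\|^2\le1/4$.

Suppose that the update is made, and let $\Pi$ project onto the orthogonal complement of the span of $B_S$. The residual is $e=-\Pi Wz$, and $\|\hat x-z\|\le2r^3\Delta\|z\|\le\|z\|$. In particular, $B$ moves by at most $\Delta/2$. Using $e^\top Wz=-\|e\|^2$ and $\eta\|\hat x\|^2\le1$, the new distance satisfies
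$$\Delta'^2\le\|W+\eta e\hat x^\top\|_F^2\le\Delta^2-\eta\|e\|^2+r^3\Delta^3 .$$

If $S$ is stable, then the update is made. The two spans then have equal dimension, so $\|\Pi-\Pi_S\|\le\|B_S-A_S\|/\sigma_{\min}(A_S)\le r^{-10}$. Hence, whether or not the update is made,
$$\Delta'^2\le(1+2r^{-10})\Delta^2-\eta\,\mathbb I(S\text{ stable})\,\|\Pi_SW\Lambda^{-1}x^*\|^2 .$$
Average over the chosen sample and apply Lemma 11 to $W\Lambda^{-1}$. Since $\eta r^{-8}/4\ge4r^{-10}$, we get $\mathbb E\Delta'^2\le(1-2r^{-10})\Delta^2$. Therefore $\mathbb E\Delta'\le(1-r^{-10})\Delta$.

*Step 2: Iteration.* Let $t_0$ be the first time at which $\|B-A\|_F>r^{-13}$. By Step 1,
$$\mathbb E\big[\Delta_t\,\mathbb I(t<t_0)\big]\le r^{-25}(1-r^{-10})^t .$$
The expected total movement of $B$ up to time $t_0$ is thus at most $r^{-15}/2$. Leaving the ball requires a movement of at least $r^{-13}/2$, so $\mathbb P(t_0<\infty)\le r^{-2}$.

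For $t<t_0$, normalizing the columns gives $\|A^{(t)}-A\|_\infty\le4\Delta_t$. Finally, Markov's inequality gives
$$\sum_{t\ge1}\mathbb P\big(t<t_0,\ 4\Delta_t>(1-r^{-11})^t\big)\le4r^{-25}\sum_{t\ge1}(1-r^{-10}/2)^t\le8r^{-15}.$$
A union bound completes the proof. ∎
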